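# The Bit Complexity of Distributed Saddle Point Problems: Unconditional Lower Bounds and Near-Optimal Algorithms on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits $M$ machines must exchange to solve a smooth strongly convex-strongly concave saddle point problem with condition number $\kappa$, relative accuracy $\varepsilon$ and dimension $d\ge\mathrm{poly}(M,\kappa,1/\varepsilon)$. In the centralized setting the answer is $\Theta(d(M+\sqrt M\kappa)\log\frac1\varepsilon)$. On an arbitrary connected network $\mathcal G$ it is $d(M+\Psi(\mathcal G)\kappa)\log\frac1\varepsilon$, up to a factor polylogarithmic in $M$ alone, where $\Psi(\mathcal G)$ is an explicit packing parameter. The lower bounds hold for all randomized protocols, with arbitrary messages, unlimited local computation and any number of rounds. The upper bounds come from a multilevel Extra Step method.

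**Keywords:** distributed optimization; saddle point problems; communication complexity; lower and upper bounds; variance reduction

## 1 Introduction

Communication is often the scarcest resource in distributed optimization. We study its cost for the saddle point problem (SPP)
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y),\tag{1}$$
where $f_m$ is known only to node $m$. The nodes communicate either through a server or along the edges of a network.

Beznosikov, Samokhin and Gasnikov [6] gave nearly matching bounds on the number of communication rounds for (1). Their results leave three questions open.

First, their lower bounds concern methods whose iterates stay in the span of the observed gradients. Can a method that encodes its local function in some other way do better? Second, a round lets every node send a full vector over every edge. How much of this traffic is necessary? Third, their hard network is a path. What is the cost on the network that one actually has?

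We answer these questions together, by determining the total number of bits needed on each network.

### 1.1 Our contributions

- **Lower bounds for all protocols.** Every centralized protocol sends $\Omega(d(M+\sqrt M\kappa)\log\frac1\varepsilon)$ bits. Every protocol on a network $\mathcal G$ sends $\Omega(d(M+\Psi(\mathcal G)\kappa)\log\frac1\varepsilon)$ bits. The bounds cover any combination of compression, sketching, client sampling, local steps and higher-order information.

- **Optimal algorithms.** One method attains the first bound up to an absolute constant. It attains the second up to $O(\log^8M)$ on every connected graph. The dependence on $d$, $\kappa$ and $\varepsilon$ is therefore tight in both settings.

- **The role of the network.** The parameter $\Psi$ can be much smaller than spectral estimates suggest. On a square grid, the gossip method of [6] sends about $M^{3/2}\kappa$ vectors, and Extra Step over a spanning tree sends about $M\kappa$. We show that about $M+\sqrt M\kappa$ suffice, as on the complete graph.

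| setting | lower | upper |
|---|---|---|
| centralized | $M+\sqrt M\kappa$ | $M+\sqrt M\kappa$ |
| any connected graph | $M+\Psi\kappa$ | $(M+\Psi\kappa)\log^8M$ |
| star, complete graph, square grid | $M+\sqrt M\kappa$ | $(M+\sqrt M\kappa)\log^8M$ |
| path, ring | $M\kappa$ | $M\kappa\log^8M$ |

*Table 1. Total number of bits divided by $d\log\frac1\varepsilon$, up to absolute constants.*

### 1.2 Related works

- **Restricted lower bounds.** Round lower bounds under span-type assumptions appear in [3, 21] for minimization and in [6, 17, 18] for SPPs. The expression $M+\sqrt M\kappa$ is a known lower bound for span methods on average-smooth finite sums [14]. Its analogue under data similarity is proved in [7] for partial participation and for random sparsifiers. Tyurin [24] treats nonconvex stochastic minimization on arbitrary graphs, for zero-respecting methods with data-independent sparsifiers.

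- **Unrestricted lower bounds.** The bit lower bounds of [23, 16, 25, 12] do not grow polynomially with $\kappa$. Our term $dM\log\frac1\varepsilon$ is of the kind proved in [16, 12], and the new part is the term containing $\kappa$. The bounds of [10, 22] for linear systems allow all randomized algorithms, but they count matrix-vector products. Here a node may send any function of its matrix.

- **Algorithms.** Variance reduction gives $O((M+\sqrt M\kappa)\log\frac1\varepsilon)$ operator calls [1] (see also [20]), and [5, 7] turn it into compressed methods. Our centralized upper bound is a finite-precision version of these results. The decentralized method combines the anchoring of [1] with nested reference points, as in [26], and a sampling rule adapted to the graph.

- **Tools.** Lemma B.1 is in the spirit of measure decomposition [11] and density restoration [13]. Summing over cuts is standard in network communication complexity [9]. We also use ball carving [4], randomized rounding with Elias codes [2], and the classical three-term recurrence on a regular tree [15].

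## 2 Settings and assumptions

Write $z=(x,y)$, $F_m=(\nabla_xf_m,-\nabla_yf_m)$ and $F=\frac1M\sum_mF_m$. Let $z^*$ solve (1). Throughout, $M\ge2$, $\kappa=L/\mu$, and $c,C$ denote positive absolute constants.

**Assumption 1.** Each $F_m$ is $L$-Lipschitz.

**Assumption 2.** For all $m,z,z'$, $\ \langle F_m(z)-F_m(z'),z-z'\rangle\ge\mu\|z-z'\|^2$.

**Assumption 3.** $\|z^*\|\le R$, and $\|F_m(0)\|\le(L+\mu\sqrt M)R$ for all $m$.

An input satisfying these assumptions is *admissible*. Some bound on $F_m(0)$ is needed for finitely many bits to suffice. Our algorithms use it only for their first messages.

**Definition 2.1 (protocols).** Node $m$ knows $f_m$ completely and computes for free. The parameters, the network and a random string are public.

- In a *centralized* protocol, nodes write bits on a board that everyone reads. Thus the server relays messages for free. The board and the random string determine who writes next.
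- A *decentralized* protocol on a connected graph $\mathcal G$ runs for any finite number of rounds. In each round, each node sends each neighbour a word of a prefix-free code. The code is determined by the random string, the round and the earlier words on that edge. It may consist of the empty word alone. This convention prevents silence from carrying free information.

Every message is an arbitrary measurable function of what its sender knows. A designated node outputs $\hat z$. On every admissible input we require
$$\|\hat z-z^*\|^2\le\varepsilon R^2\quad\text{with probability at least }2/3.\tag{2}$$
The *cost* is the supremum, over admissible inputs, of the expected total number of bits. The optimal costs are denoted $B_{\rm cen}$ and $B_{\mathcal G}$.

**Definition 2.2 (network parameter).** An *$(s,h,r)$-packing* consists of $s\ge2$ sets of $h$ nodes each, at pairwise graph distance at least $r$, where $r\ge1$ is an integer. Put
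$$\Psi=\Psi(\mathcal G)=\max_{\text{packings}}\ \frac{r\,s^{3/2}\,h}{M}.$$

The neighbourhoods of radius $\lceil r/2\rceil-1$ of the $s$ sets are disjoint, and each has at least $r/2$ nodes. Hence $rs\le2M$. Also $sh\le M$, and the singletons form an $(M,1,1)$-packing. For a graph of diameter $\Delta$ this gives
$$\sqrt M\le\Psi\le\sqrt{2M\Delta}.$$
On a path or a ring, two distant arcs give $\Psi=\Theta(M)$. On a square grid the neighbourhoods have $\Omega(r^2)$ nodes, so $r\sqrt s=O(\sqrt M)$ and $\Psi=\Theta(\sqrt M)$.

## 3 Lower bounds

We use two hard problems, one for each term of the bound, and then place them on the network.

### 3.1 Bilinear lower bound

Let $d$ be even. For odd $d$, leave one coordinate of $x$ and of $y$ uncoupled. A *random reflection* is a matrix $G=O\,\mathrm{diag}(I_{d/2},-I_{d/2})\,O^\top$ with $O$ uniform in $SO(d)$. It is symmetric and satisfies $G^2=I$.

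Let $s\ge2$ players hold independent random reflections $G_1,\dots,G_s$. Fix a unit vector $b$ and a number $\kappa_*\ge1$. Define $q\in(0,1)$ by $q^{-1}-q=\kappa_*^{-1}$, and set
$$a=\sqrt{s-1},\quad A=\frac1a\sum_{i=1}^sG_i,\quad \sigma=\frac s{s-1},\quad\theta=\frac R{2\sqrt{\kappa_*}},\quad c_*=\theta(1+\sigma q\kappa_*).$$
The hard function is
$$f(x,y)=\mu\Big(\kappa_*x^\top Ay+\tfrac12\|x\|^2-\tfrac12\|y\|^2-c_*b^\top x\Big).\tag{3}$$

**Theorem 3.1.** *There are absolute constants $c_0,\varepsilon_0,C>0$ and $\kappa_0\ge1$ such that the following holds for $\kappa_*\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $d\ge(s\kappa_*/\varepsilon)^C$. The solution of (3) satisfies $\|z^*\|\le R$ with probability at least $0.9$. Every deterministic centralized protocol with at most $c_0ds\kappa_*\ln\frac1\varepsilon$ bits achieves $\|\hat z-z^*\|^2\le\varepsilon R^2$ with probability at most $0.1$.*

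The intuition is as follows. The vectors $G_{i_k}\cdots G_{i_1}b$, with consecutive indices distinct, behave like orthonormal vectors indexed by an $s$-regular tree. The solution has non-negligible mass down to depth about $\kappa_*\log\frac1\varepsilon$. Each further level involves all $s$ players and should cost $ds$ bits. The proof makes this precise for arbitrary messages by representing the levels as iterated martingale sums.

### 3.2 Averaging lower bound

**Theorem 3.2.** *For $\varepsilon\le\varepsilon_0$ and every $d$, both $B_{\rm cen}$ and $B_{\mathcal G}$ are at least $c\,dM\log\frac1\varepsilon$.*

### 3.3 Connection of lower bounds

Giving one reflection to each set of a packing leads to the main lower bound.

**Theorem 3.3.** *Let $\varepsilon\le\varepsilon_0$ and $d\ge(M\kappa/\varepsilon)^C$. For every connected graph $\mathcal G$ on $M$ nodes,*
$$B_{\rm cen}\ge c\,d\,(M+\sqrt M\kappa)\log\tfrac1\varepsilon,\qquad B_{\mathcal G}\ge c\,d\,(M+\Psi(\mathcal G)\kappa)\log\tfrac1\varepsilon.$$

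The proofs are in Appendix B.

## 4 Optimal algorithms

Let $Q_\nu$ round each coordinate of a vector in $\mathbb R^{2d}$, independently and without bias, to an adjacent point of $\frac\nu{\sqrt{2d}}\mathbb Z$. Then $\|Q_\nu(v)-v\|\le\nu$.

The method keeps reference points $w_0,\dots,w_J$. Points with larger index move less often, and their operator values are estimated more accurately.

> **Algorithm 1: Multilevel Extra Step**
>
> **Parameters:** an integer $J\ge1$ and $p_1\in(0,1]$. Put $p_0=1$. For $1\le j\le J$ put $p_j=2^{1-j}p_1$ and $\beta_j=p_j/4$. Put $\beta_0=1-\sum_{j\ge1}\beta_j$ and
> $$\gamma=\frac{\sqrt{p_1}}{80L},\qquad\alpha=\min\Big\{\frac{p_J}4,\frac{\gamma\mu}{2J}\Big\},\qquad S=\lceil3/\alpha\rceil.$$
>
> **Stored estimates:** $g_j$ estimates $F(w_j)-F(w_{j+1})$ for $1\le j<J$, and $g_J$ estimates $F(w_J)$.
>
> **Initialization:** set $w_0=\dots=w_J=0$ and $\nu=R\sqrt{\alpha/660}$. Set $g_j=0$ for $j<J$ and compute $g_J$.
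>
> **One phase:** repeat the following step $S$ times, then halve $\nu$.
> 1. Put $\bar z=\sum_{j=0}^J\beta_jw_j$, $\ g=\sum_{j=1}^Jg_j$ and $z'=Q_\nu(\bar z-\gamma g)$.
> 2. Compute an estimate $g_0$ of $F(z')-F(w_1)$.
> 3. Put $z^+=Q_\nu(\bar z-\gamma(g+g_0))$.
> 4. Independently draw $l\in\{0,\dots,J\}$ with $\mathbb P(l\ge j)=p_j$. Set $w_0,\dots,w_l$ to $z^+$ and recompute $g_1,\dots,g_l$.
>
> **Output:** $w_0$.

Each estimate uses fresh randomness and must be unbiased. If $g_j$, $j<J$, estimates $F(z)-F(w)$, we require
$$\operatorname{Var}g_j\le p_j^2L^2\|z-w\|^2+p_j\nu^2/\gamma^2,\qquad\text{and also}\qquad\operatorname{Var}g_J\le p_J\nu^2/\gamma^2.\tag{4}$$
Here $\operatorname{Var}$ is the conditional mean squared error. For a given step, put $D=\sum_{j=0}^J\beta_j\|w_j-z'\|^2$, with the reference points taken before the update.

**Theorem 4.1.** *On admissible inputs and under (4), after $k$ phases $\mathbb E\|w_0-z^*\|^2\le4^{1-k}JR^2$. The average of $\mathbb E D$ over the steps of any phase is at most $CJ\nu^2$.*

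The second statement is what keeps the messages short.

### 4.1 Centralized case

Take $J=1$ and $p_1=1/M$, and obtain $g_0$ from one random node.

**Theorem 4.2.** *For all $d$ and $\varepsilon\le1/2$, $\ B_{\rm cen}\le C\,d\,(M+\sqrt M\kappa)\log\frac1\varepsilon$.*

### 4.2 Decentralized case

On a network, nearby nodes should be sampled together so that they share the cost of a route. Put $\ell=\lceil\log_2M\rceil+1$.

**Lemma 4.3.** *Every connected graph has a node $o$ with the following property. For each $\delta\in(0,1]$ there are a random subtree $\mathcal T\ni o$ and random weights $c_m\in[0,1]$, vanishing outside $\mathcal T$, such that $\mathbb Ec_m=1/M$ and*
$$\mathbb E\Big\|\sum_m\big(c_m-\tfrac1M\big)a_m\Big\|^2\le\delta^2\max_m\|a_m\|^2\quad\text{for all vectors }a_1,\dots,a_M.$$
*The expected number of edges of $\mathcal T$ is at most $C\ell^4\Psi/\delta$.*

Level $j$ needs accuracy $\delta=p_j$ and is recomputed with probability $p_j$. Every level therefore has the same expected cost per step.

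**Theorem 4.4.** *For all $d$, all $\varepsilon\le1/2$ and every connected graph $\mathcal G$,*
$$B_{\mathcal G}\le C\,d\,(M+\Psi(\mathcal G)\kappa)\log\tfrac1\varepsilon\cdot\log^8M.$$

**Discussions.**

- The upper bounds use only Assumptions 1 and 3 and the strong monotonicity of $F$. They apply equally to strongly monotone operator equations.
- In our hard inputs every difference $F_m-F_{m'}$ is $L$-Lipschitz. The centralized lower bound thus holds with $L$ read as the similarity constant of [7]. It matches the number of coordinates their method uploads, now against all protocols.
- The lower bounds need polynomially large dimension. Some such condition is necessary for (3), since each player can send its whole matrix with $\tilde O(d^2)$ bits.
- The upper bounds assume exact local operators and a known graph, and they do not minimize the number of rounds. We do not know whether the factor $\log^8M$ can be removed.

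## References

[1] A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[2] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[3] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[4] B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.

[5] A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. NeurIPS, 2022.

[6] A. Beznosikov, V. Samokhin, A. Gasnikov. Distributed saddle point problems: Lower bounds, near-optimal and robust algorithms. arXiv:2010.13112.

[7] A. Beznosikov, M. Takáč, A. Gasnikov. Similarity, compression and local steps: Three pillars of efficient communications for distributed variational inequalities. arXiv:2302.07615.

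[8] S. Bobkov, G. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. J. Math. Sci., 2014.

[9] A. Chattopadhyay, J. Radhakrishnan, A. Rudra. Topology matters in communication. FOCS, 2014.

[10] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[11] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields, 2020.

[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

[13] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[14] Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. arXiv:2103.08280.

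[15] H. Kesten. Symmetric random walks on groups. Trans. AMS, 1959.

[16] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[17] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik, A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. arXiv:2202.02771.

[18] R. Luo, A. Rodomanov, S. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604.

[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[20] B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.

[21] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[22] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.

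[23] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[24] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[25] S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. arXiv:1906.05832.

[26] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

# Supplementary Material

## A General facts and technical lemmas

In a deterministic centralized protocol, the inputs that produce a given board form a product set. Independent inputs therefore remain independent given the board. A message changes only the conditional law of its sender's input.

**Lemma A.1.** *There is an absolute constant $C_0$ such that, for a random reflection $G$ with $d\ge4$, every matrix $Z$ and every event $\mathcal A$ of positive probability,*
$$\mathbb EG=0,\qquad\operatorname{Var}\langle Z,G\rangle\le\frac{C_0}d\|Z\|_F^2,\qquad\|\mathbb E[G\mid\mathcal A]\|_F^2\le\frac{C_0}d\ln\frac1{\mathbb P(\mathcal A)}.$$

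**Proof.** The matrices $G$ and $-G$ have the same law, so $\mathbb EG=0$. Haar measure on $SO(d)$ satisfies a logarithmic Sobolev inequality with constant $O(1/d)$ in the Frobenius metric [19, Theorem 5.16]. The map $O\mapsto\langle Z,G\rangle$ is $2\|Z\|_F$-Lipschitz. Herbst's argument gives
$$\mathbb Ee^{\langle Z,G\rangle}\le e^{C_0\|Z\|_F^2/(4d)},$$
which implies the variance bound. With $\bar G=\mathbb E[G\mid\mathcal A]$, Jensen's inequality gives $\langle Z,\bar G\rangle\le C_0\|Z\|_F^2/(4d)+\ln(1/\mathbb P(\mathcal A))$. Take $Z=2d\bar G/C_0$. ∎

**Lemma A.2** (Bobkov and Chistyakov [8]). *Let $\mathsf m(X)$ be the essential supremum of the density of $X$. For independent random vectors in $\mathbb R^d$ with bounded densities,*
$$\mathsf m\Big(\sum_iX_i\Big)^{-2/d}\ge\frac1e\sum_i\mathsf m(X_i)^{-2/d}.$$

**Lemma A.3.** *Let a random input be admissible with probability at least $0.9$. Suppose that, conditionally on admissibility, a centralized protocol sends at most $B$ bits in expectation and is accurate with probability at least $2/3$. Then some deterministic protocol with at most $20B$ bits is accurate with probability greater than $1/2$.*

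**Proof.** Extend the message functions arbitrarily where they are undefined, and stop before exceeding $20B$ bits. By Markov's inequality the success probability is at least $0.9(\frac23-\frac1{20})>\frac12$. Fix the best random string. ∎

**Lemma A.4.** *The lattice $\frac\nu{\sqrt{2d}}\mathbb Z^{2d}$ has a prefix-free code in which $v$ has length at most $Cd\log(2+\|v\|/\nu)$.*

**Proof.** An Elias code spends $O(\log(2+|n|))$ bits on an integer $n$. Sum over the coordinates and use concavity. ∎

## B Proof of Theorems from Section 3

### B.1 Bilinear lower bound

Consider a deterministic centralized protocol on $G_1,\dots,G_s$. We add messages, called *pins*, that keep the conditional covariances small.

After player $i$ writes a bit, it repeats the following while it can. It chooses, by a fixed public rule, a matrix $Z$ with $\|Z\|_F=1$ and
$$\varsigma^2:=\operatorname{Var}(\langle Z,G_i\rangle\mid\text{board})>8C_0/d.$$
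It then writes the integer $\lfloor(\langle Z,G_i\rangle-\mathbb E[\langle Z,G_i\rangle\mid\text{board}])/\varsigma\rfloor$.

A *step* consists of one bit and the pins that follow it. Later bits may depend on earlier pins. Let $\mathcal F_t$ be generated by the board after step $t$. Write
$$\bar G_i(t)=\mathbb E[G_i\mid\mathcal F_t],\qquad\partial X(t)=X(t)-X(t-1).$$
Then $\bar G_i(0)=0$ and $\|\bar G_i(t)\|_{\rm op}\le1$. Moreover, $\partial\bar G_i(t)=0$ unless player $i$ speaks at step $t$.

**Lemma B.1.** *Every step ends almost surely. For all $t$, $i$ and $Z$,*
$$\operatorname{Var}(\langle Z,G_i\rangle\mid\mathcal F_t)\le\frac{8C_0}d\|Z\|_F^2,\qquad\sum_i\mathbb E\|\bar G_i(t)\|_F^2\le\frac{2C_0t}d.$$

**Proof.** Stop after step $t$ or after $n$ written symbols, whichever comes first. Let $P$ be the expected number of pins, and let $W=\sum_i\mathbb E\|\mathbb E[G_i\mid\text{board}]\|_F^2$.

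A pin has conditional absolute mean at most $2$. Comparison with the distribution $2^{-|k|}/3$ on $\mathbb Z$ bounds its conditional entropy by $\ln3+2\ln2<3$. The board therefore has entropy at most $t+3P$ nats. Applying Lemma A.1 to the factors of each product set gives
$$W\le C_0(t+3P)/d.$$

A pin confines $\langle Z,G_i\rangle$ to an interval of length $\varsigma$, so the variance falls from $\varsigma^2$ to at most $\varsigma^2/4$. The conditional mean of $G_i$ thus moves by at least $3\varsigma^2/4\ge6C_0/d$ in mean square. Martingale increments are orthogonal, so $W\ge6C_0P/d$.

It follows that $3P\le t$ and $W\le2C_0t/d$. Letting $n\to\infty$ proves termination and the second bound. The first bound holds at $t=0$ by Lemma A.1, and each step restores it. ∎

The next lemma shows that the increments of $\bar G_j$ are negligible when multiplied on both sides by martingales of moderate norm.

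**Lemma B.2.** *Let $X(t)$ be a matrix-valued martingale with $d$ columns, $v(t)\in\mathbb R^d$ a martingale, $\tau$ a bounded stopping time, and $H\ge1$. Suppose that $\|X(t)\|_F,\|v(t)\|\le H$ for $t<\tau$. Suppose also that $\mathbb E\|X(\tau)\|_F^2$, $\mathbb E\|v(\tau)\|^2$ and $\mathbb E\|\bar G_j(\tau)\|_F^2$ are at most $9H^2$. Then*
$$\mathbb E\sum_{t\le\tau}\|X(t-1)\,\partial\bar G_j(t)\,v(t-1)\|^2\le CH^6/\sqrt d.$$

**Proof.** Put $\eta=d^{-1/4}$ and $\tau_0=0$. Let $\tau_{n+1}$ be the first time, capped at $\tau$, at which $X$ or $v$ is farther than $\eta$ from its value at $\tau_n$. By orthogonality of increments, the expected number of $n$ with $\tau_n<\tau$ is at most $1+18H^2/\eta^2$.

For $\tau_n<t\le\tau_{n+1}$,
$$\|X(t-1)\partial\bar G_j(t)v(t-1)\|\le\|X(\tau_n)\partial\bar G_j(t)v(\tau_n)\|+2H\eta\|\partial\bar G_j(t)\|_F.$$
Given $\mathcal F_{\tau_n}$, the expected sum of squares of the first term is at most the conditional variance of $X(\tau_n)G_jv(\tau_n)$. Lemma B.1, applied row by row, bounds this variance by $8C_0H^4/d$. The total is therefore at most
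$$2(1+18H^2/\eta^2)\cdot8C_0H^4/d+72H^4\eta^2\le CH^6/\sqrt d.\qquad∎$$

**Proof of Theorem 3.1.** By scaling, take $R=1$. Write $\iota=\sqrt{-1}$ and $\zeta=x^*+\iota y^*$. The optimality conditions of (3) read
$$(I-\iota\kappa_*A)\zeta=c_*b.\tag{5}$$
Since $A$ is symmetric, the inverse of this matrix has norm at most $1$.

We have $\frac1{3\kappa_*}\le\ln\frac1q\le\frac1{2\kappa_*}$. Put $N=\lceil3\kappa_*\ln d\rceil+1$, so that $q^{N-1}\le1/d$. Call a quantity *negligible* if its norm is at most $(sN)^{O(1)}d^{-1/24}$, and write $\approx$ for equality up to such a quantity. Taking the exponent $C$ in the theorem large makes every negligible quantity below smaller than any prescribed fixed power of $\varepsilon/(sN)$.

*Step 1: extending the protocol.* The output player projects its answer onto the unit ball. It then writes the nearest point $(\hat x,\hat y)$ of a fixed $\sqrt\varepsilon$-net of that ball. After padding, the protocol has a fixed length
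$$T\le c_0ds\kappa_*\ln\tfrac1\varepsilon+O(d\ln\tfrac1\varepsilon).$$
Put $\hat\zeta=\hat x+\iota\hat y$. It suffices to show that, with probability at least $0.9$, both $\|\zeta\|\le1$ and $\|\zeta-\hat\zeta\|^2>4\varepsilon$.

Add pins to the protocol. For the analysis, continue it through fixed times $T=T_0<T_1<\dots<T_N$, and define vector martingales recursively. Start from $u_0=b$ and $u_{0,i}=0$. Suppose that level $k$ is defined and is constant after $T_k$. Put $v_{k,i}=u_k-u_{k,i}$.

Between $T_k$ and $T_{k+1}$, each player $i$ writes $G_iv_{k,i}$ to accuracy $\|v_{k,i}\|/d$. It uses a net of the unit sphere and $O(d\ln d)$ bits, each followed by its pins. Then define, for all $t\ge0$,
$$u_{k+1,i}(t)=\frac1a\sum_{n\le\min\{t,T_{k+1}\}}\partial\bar G_i(n)\,v_{k,i}(n-1),\qquad u_{k+1}=\sum_iu_{k+1,i}.\tag{6}$$
A martingale written without a time argument denotes its final value. By construction, $T_N/d\le(sN)^{O(1)}$ and
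$$\|(G_i-\bar G_i(T_{k+1}))v_{k,i}\|\le2\|v_{k,i}\|/d.\tag{7}$$

The vector $u_{k,i}$ moves only when player $i$ speaks, and $v_{k,i}$ moves only when another player speaks. Summation by parts therefore has no cross term. For $t\le T_{k+1}$ it gives
$$\bar G_i(t)v_{k,i}(t)=a\,u_{k+1,i}(t)+\frac1a\sum_{j\ne i}\ \sum_{n\le\min\{t,T_k\}}\bar G_i(n-1)\,\partial\bar G_j(n)\,v_{k-1,j}(n-1).\tag{8}$$
The last sum is absent for $k=0$.

*Step 2: deep levels are small at time $T$.* Let
$$\Phi(t)=\sum_{k=0}^N4^k\Big(\|u_k(t)\|^2+\sum_i\|u_{k,i}(t)\|^2\Big),\qquad\Phi(0)=1.$$
Let $i$ be the speaker at step $t$, and put $\omega_t=\mathbb E[\|\partial\bar G_i(t)\|_F^2\mid\mathcal F_{t-1}]$. By (6) and the inequality $\|v_{k,i}\|^2\le2\|u_k\|^2+2\|u_{k,i}\|^2$,
$$\mathbb E[\partial\Phi(t)\mid\mathcal F_{t-1}]\le\frac{8\omega_t}{a^2}\sum_{k<N}4^k\|v_{k,i}(t-1)\|^2\le\frac{16\omega_t}{a^2}\Phi(t-1).$$
Hence $\Phi(t)\exp(-16a^{-2}\sum_{n\le t}\omega_n)$ is a nonnegative supermartingale. Lemma B.1 gives $\mathbb E\sum_{n\le T}\omega_n\le2C_0T/d$. By two applications of Markov's inequality, with probability at least $0.98$,
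$$\Phi(T)\le100\exp\Big(\frac{3200C_0T}{a^2d}\Big)\le100\,\varepsilon^{-\kappa_*/4}.$$
The last inequality holds for small $c_0$ and large $\kappa_0$, because $a^2\ge s/2$. With $K=\lfloor\frac12\kappa_*\ln\frac1\varepsilon\rfloor$, this implies
$$\|u_k(T)\|\le20\,\varepsilon^{\kappa_*/5}\qquad(K\le k\le N).\tag{9}$$

*Step 3: a good event.* Put $H=d^{1/24}$. Let $\tau$ be the first time at which some $\|\bar G_i\|_F$, $\|u_{k,i}\|$ or $\|v_{k,i}\|$ exceeds $H$, and let $\tau=T_N$ if there is none. Since $\|\partial\bar G_i\|_{\rm op}\le2$, these vectors have norm at most $3H$ at time $\tau$. Also $\mathbb E\|\bar G_i(\tau)\|_F^2\le2C_0T_N/d\le H^2$.

A *mixed sum* is a sum of the terms $X(n-1)\partial\bar G_j(n)v_{k,j}(n-1)$ over those $n\le\tau$ that lie in an interval with endpoints among $0,T_0,\dots,T_N$. Here $X$ is one of the martingales
$$\bar G_i,\qquad u_{l,i}^\top,\qquad b^\top,\qquad\mathbb E[\hat x\mid\mathcal F_t]^\top,\qquad\mathbb E[\hat y\mid\mathcal F_t]^\top.$$
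There are $(sN)^{O(1)}$ mixed sums. Their terms are martingale differences, so by Lemma B.2 each has second moment $O(d^{-1/4})$.

For $k\ge1$ let $n_k^2=\sum_i\mathbb E\|u_{k,i}(\tau)\|^2$. For different $i$, the martingales $u_{k,i}$ start at zero and never move together, so they are orthogonal in $L^2$. Thus $\sum_i\mathbb E\|v_{k,i}(\tau)\|^2=a^2n_k^2$.

Apply (8) at time $\min\{\tau,T_{k+1}\}$ and use $\|\bar G_i\|_{\rm op}\le1$. This gives $n_1\le\sqrt2$, and shows that $n_{k+1}$ exceeds $n_k$ by at most a negligible amount. Hence $n_k\le2$ for all $k\le N$.

Let $\mathcal E$ be the event that no norm defining $\tau$ ever exceeds $H$ and that every mixed sum has norm at most $d^{-1/12}$. Markov's inequality at time $\tau$ and a union bound give
$$\mathbb P(\mathcal E)\ge1-(sN)^{O(1)}d^{-1/12}\ge0.99.$$

*Step 4: the solution on $\mathcal E$.* On this event, (7) and (8) give
$$\|G_iv_{k,i}-a\,u_{k+1,i}\|=O(sd^{-1/12}).\tag{10}$$
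For $i\ne j$, summation by parts expresses $a\langle u_{k,i},u_{l,j}\rangle$ as two mixed sums. Likewise $a\langle b,u_{k,i}\rangle$ is a mixed sum. Therefore
$$|\langle u_{k,i},u_{l,j}\rangle|+|\langle b,u_{k,i}\rangle|=O(d^{-1/12})\qquad(i\ne j).\tag{11}$$
Since $\hat\zeta$ is $\mathcal F_T$-measurable, the mixed sums that start at $T$ give
$$\langle\hat\zeta,u_k\rangle\approx\langle\hat\zeta,u_k(T)\rangle.\tag{12}$$

Put $\Gamma_{k,l}=\sum_i\langle u_{k,i},u_{l,i}\rangle$. Each $G_i$ is orthogonal, and the vectors $u_{k,i},v_{k,i}$ have norm at most $H$. So (10) implies
$$\Gamma_{k+1,l+1}\approx\frac1{a^2}\sum_i\langle v_{k,i},v_{l,i}\rangle.$$
By (11), the right side is $\approx\Gamma_{k,l}$ if $k,l\ge1$, and is $\approx0$ if exactly one index is zero. It equals $\sigma$ if $k=l=0$. The errors add over at most $N$ steps. Using (11) once more,
$$\langle u_k,u_l\rangle\approx0\quad(k\ne l),\qquad\|u_k\|^2\approx\sigma\quad(k\ge1).\tag{13}$$

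Because $G_i^2=I$, (10) also gives $G_iu_{k,i}\approx v_{k-1,i}/a$ for $k\ge1$. Summing $G_iu_k=G_iv_{k,i}+G_iu_{k,i}$ over $i$ yields
$$Au_0\approx u_1,\qquad Au_1\approx u_2+\sigma u_0,\qquad Au_k\approx u_{k+1}+u_{k-1}\quad(2\le k<N).$$

Apply $I-\iota\kappa_*A$ to $\sum_{k<N}(\iota q)^ku_k$ and use these relations.

- The coefficient of $u_0$ is $1+\sigma q\kappa_*$.
- For $1\le k\le N-2$, the coefficient of $u_k$ is $(\iota q)^k(1-\kappa_*/q+\kappa_*q)=0$.
- The last two coefficients have modulus at most $\kappa_*/d$.

Comparison with (5) gives
$$\zeta\approx\theta\sum_{k<N}(\iota q)^ku_k.\tag{14}$$
Since $q^2/(1-q^2)=q\kappa_*$, equations (13) and (14) give $\|\zeta\|^2\approx\theta^2(1+\sigma q\kappa_*)\le3/4$. In particular $\|\zeta\|\le1$.

*Step 5: the error.* With probability at least $0.97$, both $\mathcal E$ and (9) hold. Consider the integers $K\le k\le K+\kappa_*$. There are at least $\kappa_*$ of them, and all lie in $[1,N)$. For each of them, (13) and (14) give
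$$|\langle\zeta,u_k\rangle|\approx\sigma\theta q^k\ge e^{-1/2}\theta\varepsilon^{1/4}.$$
For large $\kappa_0$, the right side of (9) is at most $\theta\varepsilon^{1/4}/20$. By (12), we conclude that $|\langle\zeta-\hat\zeta,u_k\rangle|\ge\theta\varepsilon^{1/4}/2$.

By (13), the Gram matrix of the $u_k$ has norm at most $3$. Hence
$$\|\zeta-\hat\zeta\|^2\ge\frac13\cdot\kappa_*\cdot\frac{\theta^2\sqrt\varepsilon}4=\frac{\sqrt\varepsilon}{48}>4\varepsilon$$
when $\varepsilon_0$ is small enough. ∎

### B.2 Averaging lower bound

**Proof of Theorem 3.2.** A decentralized protocol can be run on a board at the same cost. It suffices to consider a centralized protocol of cost $B$.

Let $f_m=\frac\mu2\|x-a_m\|^2-\frac\mu2\|y\|^2$. At the output node put $a_m=0$. The other $a_m$ are independent and uniform in the ball of radius $\varrho=\sqrt MR/4$. Then $x^*=\frac1M\sum_ma_m$ and $\mathbb E\|x^*\|^2\le R^2/16$. The input is admissible with probability at least $15/16$.

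Lemma A.3 gives a deterministic protocol with $T\le20B$ bits and success probability above $1/2$. Boards of probability below $2^{-T-2}$ have total probability at most $1/4$. So some board has probability at least $2^{-T-2}$ and conditional success probability at least $1/4$.

Given this board, the output is fixed. The $M-1$ random vectors are independent, with densities at most $(P_m\upsilon\varrho^d)^{-1}$. Here $\upsilon$ is the volume of the unit ball and $\prod_mP_m\ge2^{-T-2}$. Lemma A.2 and the AM–GM inequality give
$$\mathsf m\Big(\sum_ma_m\Big)\le\frac1\upsilon\Big(\frac e{(M-1)\varrho^2}\Big)^{d/2}2^{(T+2)/(M-1)}.$$
Success requires this sum to lie in a fixed ball of radius $M\sqrt\varepsilon R$. Therefore
$$\tfrac14\le(32e\varepsilon)^{d/2}\,2^{(T+2)/(M-1)}.$$
For small $\varepsilon_0$ this gives $T\ge c\,dM\log\frac1\varepsilon$. ∎

### B.3 Connection of lower bounds

**Proof of Theorem 3.3.** Let $U_1,\dots,U_s$ be an $(s,h,r)$-packing that attains $\Psi$. In the centralized case take the $M$ singletons, with $r=1$ and $\Psi=\sqrt M$. Put
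$$\kappa_*=\frac{\kappa h\sqrt{s-1}}{2M},\qquad\text{so that}\qquad\kappa_*\le\frac\kappa2,\qquad rs\kappa_*\ge\frac{\Psi\kappa}3.$$
If $\kappa_*<\kappa_0$, then $\Psi\kappa\le3\kappa_0rs\le6\kappa_0M$, and Theorem 3.2 suffices.

Otherwise give every node the function $\mu(\frac12\|x\|^2-\frac12\|y\|^2-c_*b^\top x)$, and add $\frac L2x^\top G_iy$ at the nodes of $U_i$. The average is (3). Each $F_m$ is $\mu$-strongly monotone, with Lipschitz constant at most $\mu+L/2\le L$. Also $\|F_m(0)\|=\mu c_*\le\frac32\mu\sqrt{\kappa_*}R\le LR$. By Theorem 3.1 the input is admissible with probability at least $0.9$.

In the centralized case, Lemma A.3 and Theorem 3.1 now give $B_{\rm cen}\ge c\,d\sqrt M\kappa\log\frac1\varepsilon$.

In the decentralized case, take a protocol of cost $B$. For $0\le n<\lceil r/2\rceil$, let $U_i^n$ be the set of nodes within distance $n$ of $U_i$. These $s$ sets are disjoint. Let $E_n$ consist of the edges that leave one of them.

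For an edge of $E_n$, the smaller of the distances from its endpoints to $\bigcup_iU_i$ equals $n$. The sets $E_n$ are therefore disjoint. Conditionally on admissibility, one of them carries at most $2B/r$ bits in expectation.

For this $n$, let player $i$ simulate $U_i^n$. Player $1$ also simulates the remaining nodes, whose functions are public. The players write on the board exactly the words sent over $E_n$. By Definition 2.1 this is a centralized protocol. Lemma A.3 and Theorem 3.1 give
$$40B/r\ge c_0ds\kappa_*\ln\tfrac1\varepsilon,\qquad\text{hence}\qquad B\ge c\,d\,\Psi\kappa\log\tfrac1\varepsilon.$$
In both cases, combining with Theorem 3.2 completes the proof. ∎

## C Proof of Theorems from Section 4

### C.1 Convergence

**Proof of Theorem 4.1.** Fix a step. Let $\bar\nu$ be the value of $\nu$ when the current $g_J$ was computed. A whole phase passes without recomputing $g_J$ with probability at most $e^{-p_JS}\le e^{-3}$. Hence
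$$\mathbb E\bar\nu^2\le\nu^2\Big(4+\sum_{k\ge2}4^ke^{-3(k-1)}\Big)\le5\nu^2.\tag{15}$$

Put $z''=\bar z-\gamma(g+g_0)$. The function $z\mapsto\|z-z^*\|^2-\|z-z'\|^2$ is affine, so
$$\|z''-z^*\|^2=\sum_j\beta_j\|w_j-z^*\|^2-D-2\gamma\langle g+g_0,z'-z^*\rangle+\|z''-z'\|^2.\tag{16}$$
By (4) and $\|z'-w_1\|^2\le4D/p_1$,
$$\mathbb E\|z''-z'\|^2\le2\gamma^2\mathbb E\|g_0\|^2+2\nu^2\le\tfrac{16}{6400}\mathbb ED+4\nu^2.\tag{17}$$

For $j\ge1$ let $e_j$ be the error of the stored estimate $g_j$. Averaging over $g_0$ replaces $g+g_0$ by $F(z')+\sum_{j\ge1}e_j$.

Condition on all the draws of $l$. The time at which $g_j$ was computed is then fixed, and the points it refers to have not moved since. Unbiasedness gives $\mathbb E\langle e_j,w_j-z^*\rangle=0$. Strong monotonicity and Young's inequality yield
$$\begin{aligned}-2\gamma\mathbb E\langle g+g_0,z'-z^*\rangle&\le-2\gamma\mu\mathbb E\|z'-z^*\|^2-2\gamma\sum_{j\ge1}\mathbb E\langle e_j,z'-w_j\rangle\\&\le-2\gamma\mu\mathbb E\|z'-z^*\|^2+\tfrac18\mathbb ED+32\gamma^2\sum_{j\ge1}\frac{\mathbb E\|e_j\|^2}{p_j}.\end{aligned}$$
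We have $\sum_{1\le j<J}p_j\|w_j-w_{j+1}\|^2\le24D$. By (4) and (15), the last term above is at most $\frac{768}{6400}\mathbb ED+160J\nu^2$. Rounding $z''$ adds at most $\nu^2$. Together with (16) and (17), this gives
$$\mathbb E\|z^+-z^*\|^2\le\sum_j\beta_j\mathbb E\|w_j-z^*\|^2-\tfrac34\mathbb ED-2\gamma\mu\mathbb E\|z'-z^*\|^2+165J\nu^2.$$

Let $\Lambda=\sum_j(\beta_j/p_j)\|w_j-z^*\|^2$, and let $\Lambda^+$ be its value after the step. Averaging over $l$,
$$\mathbb E\Lambda^+=\mathbb E\Lambda-\sum_j\beta_j\mathbb E\|w_j-z^*\|^2+\mathbb E\|z^+-z^*\|^2.$$
Also $\Lambda\le2D/p_J+4J\|z'-z^*\|^2$, so $\alpha\Lambda\le D/2+2\gamma\mu\|z'-z^*\|^2$. Consequently
$$\mathbb E\Lambda^+\le(1-\alpha)\mathbb E\Lambda-\tfrac14\mathbb ED+165J\nu^2.\tag{18}$$

Put $\rho_k=2JR^24^{-k}$. Initially $\Lambda\le\rho_0$. In phase $k=0,1,\dots$ the last term of (18) equals $\alpha\rho_k/8$. If $\mathbb E\Lambda\le\rho_k$ at the start of this phase, then $\mathbb E\Lambda\le(e^{-3}+\frac18)\rho_k\le\rho_{k+1}$ at its end. Since $\beta_0\ge1/2$, the first claim follows.

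Summing (18) over the phase gives $\sum\mathbb ED\le6\rho_k$. The average is thus at most $2\alpha\rho_k\le CJ\nu^2$. ∎

### C.2 Centralized case

**Proof of Theorem 4.2.** Run Algorithm 1 with $J=1$, $p_1=1/M$, and with $L+\mu\sqrt M$ in place of $L$. Then $S=\Theta(M+\sqrt M\kappa)$. All nodes track the iterates from the board and the public random string. Put $\nu'=\nu/\gamma$.

To compute $g_0$, a uniformly random node $m$ writes $Q_{\nu'}(F_m(z')-F_m(w_1))$.

To compute $g_1$, every node forms $h_m=Q_{\nu'}(F_m(w_1))$ and writes its difference from the previous $h_m$. This difference is a lattice vector, because the lattices of successive phases are nested. Set $g_1=\frac1M\sum_mh_m$. The roundings are independent, so (4) holds.

We have $\gamma^2L^2\|z'-w_1\|^2\le D$. By (17), also $\gamma^2L^2\mathbb E\|z^+-w_1\|^2\le C(\mathbb ED+\nu^2)$. By Lemma A.4 and (15), each message has expected length at most $Cd(1+\mathbb ED/\nu^2)$.

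A step has one message, and $M$ more with independent probability $1/M$. By Theorem 4.1, a phase costs $O(dS)$ bits in expectation. By Assumption 3, the initialization costs $O(dM\log(2+\sqrt{S/M}))=O(dS)$ bits.

After $O(\log\frac1\varepsilon)$ phases the mean squared error is at most $\varepsilon R^2/3$. Markov's inequality gives (2). ∎

### C.3 Decentralized case

The *mass* of a set of nodes is its size divided by $M$.

**Lemma C.1.** *For each integer $k\ge1$ there is a set of at most $k$ nodes such that the average distance from a node to this set is at most $\Psi_1/\sqrt k$, where $\Psi_1=C\ell^{5/2}\Psi$.*

**Proof.** We may assume $k<M$. For each scale $r=1,2,4,\dots$, partition the nodes as follows.

Let $U$ be the set of remaining nodes, and choose a centre $v\in U$. Write $\mathcal B(v,\cdot)$ for balls in $\mathcal G$. Take the least integer $n\ge0$ with
$$|U\cap\mathcal B(v,(n+1)r)|\le2\,|U\cap\mathcal B(v,nr)|.$$
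Then $n\le\log_2M$. Call the larger set a *cell* and the smaller its *core*. Remove the cell and repeat.

Each cell lies within distance $\ell r$ of its centre. Each core has at least half the mass of its cell, and distinct cores are more than $r$ apart. For $j\ge2$, the cores of the $j$ largest cells contain a packing, so the $j$th largest cell has mass at most $2\Psi/(rj^{3/2})$. Hence
$$\text{the mass outside the $k$ largest cells is at most }\frac{4\Psi}{r\sqrt k}.\tag{19}$$

Take the centres of the $k$ largest cells at each of the first $\ell$ scales. By (19), the average distance to these at most $k\ell$ nodes is at most
$$\ell+\sum_r2\ell r\cdot\frac{4\Psi}{r\sqrt k}\le\frac{9\ell^2\Psi}{\sqrt k},$$
where we used $\Psi\ge\sqrt M$. Replacing $k$ by $\lfloor k/\ell\rfloor$ proves the lemma for $k\ge\ell$.

For $k<\ell$, it suffices to find one node with average distance $O(\ell^2\Psi)$. Let $r_0$ be the first scale with $r_0\ge16\Psi$, and let $v_0$ be the centre of its largest cell.

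At every scale $r\ge r_0$, the largest cell has mass at least $3/4$ by (19). It therefore meets the largest cell of scale $r_0$, and lies within distance $3\ell r$ of $v_0$. So the mass beyond distance $3\ell r$ from $v_0$ is at most $4\Psi/r$. Summing over the scales up to $M$ bounds the average distance to $v_0$ by $3\ell r_0+24\ell^2\Psi=O(\ell^2\Psi)$. ∎

**Proof of Lemma 4.3.** Let $I=\lceil\log_{16}M\rceil$. For $0\le j<I$, let $\mathcal C_j$ be the set given by Lemma C.1 with $k=16^j$, and write $\mathcal C_0=\{o\}$. Let $\mathcal C_I$ consist of all nodes.

Form an auxiliary rooted tree whose level $j$ is a copy of $\mathcal C_j$. The parent of a vertex is a nearest node of $\mathcal C_{j-1}$. Delete the vertices that have no descendant on level $I$.

Let $d_j$ be the average graph distance from a leaf to its ancestor on level $j$. Then $d_I=0$, and the triangle inequality gives $d_{j-1}\le2d_j+4^{1-j}\Psi_1$. By induction, $d_j\le2\cdot4^{-j}\Psi_1$.

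For a vertex $e$ on level $j\ge1$, let $m_e$ be the mass of the leaves below it. Let $\lambda_e$ be its graph distance to its parent $e'$. Then
$$\sum_{e\text{ on level }j}m_e\lambda_e\le d_j+d_{j-1}\le10\cdot4^{-j}\Psi_1.\tag{20}$$

Put $\pi_{\rm root}=1$ and $\pi_e=\min\{\pi_{e'},\sqrt I\,4^jm_e/\delta\}$. Keep the root. If $e'$ is kept, keep $e$ independently with probability $\pi_e/\pi_{e'}$. Thus $e$ is kept with probability $\pi_e\ge1/M$. For a leaf $m$, set $c_m=1/(M\pi_m)$ if it is kept and $c_m=0$ otherwise. Then $c_m\in[0,1]$ and $\mathbb Ec_m=1/M$.

If $e$ is the lowest common ancestor of leaves $m$ and $m'$, then $M^2\mathbb E[c_mc_{m'}]=1/\pi_e$. Telescoping along the path from $e$ to the root gives
$$\mathbb E\Big\|\sum_m\big(c_m-\tfrac1M\big)a_m\Big\|^2=\sum_{e\ne\rm root}\Big(\frac1{\pi_e}-\frac1{\pi_{e'}}\Big)\Big\|\frac1M\sum_{m\text{ below }e}a_m\Big\|^2.$$
Normalize $\max_m\|a_m\|=1$. A term is nonzero only if $\pi_e=\sqrt I\,4^jm_e/\delta<1$. In that case it is at most $m_e^2/\pi_e^2=\delta^2/(I\,16^j)$. Level $j$ has at most $16^j$ vertices, so the sum is at most $\delta^2$.

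Join each kept vertex to its parent by a shortest path in $\mathcal G$, and let $\mathcal T$ be a spanning tree of the union. By (20), its expected number of edges is at most
$$\sum_e\pi_e\lambda_e\le10I^{3/2}\Psi_1/\delta\le C\ell^4\Psi/\delta.\qquad∎$$

**Proof of Theorem 4.4.** The node $o$ runs Algorithm 1 with $p_1=1$ and $J=\lceil\log_2(2+M/\Psi)\rceil$, and produces the output. With this choice,
$$J=O(\ell),\qquad p_JM\le2\Psi,\qquad1/p_J\le2+M/\Psi,\qquad S=O(M/\Psi+\ell\kappa).$$
Every node stores $w_J$. The draws of $l$ and of the trees are public. Put $\nu'=\nu\sqrt{p_J/M}/\gamma$.

*Computing the estimates.* To estimate $F(z)-F(w)$ on level $j<J$, apply Lemma 4.3 with $\delta=p_j$. The node $o$ sends the lattice vectors $z-w_J$ and $w-w_J$ down $\mathcal T$. Each node of $\mathcal T$ forms $Q_{\nu'}(c_m(F_m(z)-F_m(w)))$. These lattice vectors are summed exactly on the way back.

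To compute $g_J$, the node $o$ sends the change of $w_J$ down a spanning tree. Each node forms $h_m=Q_{\nu'}(F_m(w_J)/M)$. The changes of the $h_m$ are summed on the way back, so $o$ learns $g_J=\sum_mh_m$.

In both cases rounding contributes variance at most $M\nu'^2=p_J\nu^2/\gamma^2$. Hence (4) holds.

*Number of messages.* The expected number of vectors sent over edges in one step is
$$O\Big(\sum_{j<J}p_j\cdot\frac{\ell^4\Psi}{p_j}+p_JM\Big)=O(\ell^5\Psi).$$

*Length of messages.* We have $\|w_j-z'\|^2\le4D/p_J$ for all $j$. Since $c_m\le1$, also
$$\|z^+-z'\|\le2\nu+\gamma M(L\|z'-w_1\|+\nu').$$
Every vector sent in the step, divided by its rounding parameter $\nu$ or $\nu'$, therefore has norm at most $M^{O(1)}(\sqrt D+\bar\nu)/\nu$.

This bound is determined before the trees and the level $l$ of the step are drawn. By Lemma A.4, the expected cost of the step is
$$O(\ell^5\Psi d)\cdot\Big(\ell+\mathbb E\log\big(2+(D+\bar\nu^2)/\nu^2\big)\Big).$$
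By Jensen's inequality, (15) and Theorem 4.1, the average of this quantity over a phase is $O(\ell^6\Psi d)$. One phase thus costs $O(\ell^7d(M+\Psi\kappa))$ bits.

*Total cost.* By Assumption 3, the initialization costs $O(dM\log(M\kappa))=O(d(M\ell+\kappa))$ bits. After $O(\log(J/\varepsilon))=O(\ell\log\frac1\varepsilon)$ phases the mean squared error is at most $\varepsilon R^2/3$, which gives (2). The expected total is $O(\ell^8d(M+\Psi\kappa)\log\frac1\varepsilon)$. ∎
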